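# The homotopy type of the duality states in continuous linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

Goberna and Todorov divided the continuous linear semi-infinite programming problems with $n\ge 2$ variables and a fixed infinite compact Hausdorff index set into nine classes, according to the behaviour of a problem and of its Haar dual. We determine the homotopy type of each class when the index set is metrizable, and its weak homotopy type in general. Five classes have the type of a point and three have the type of the sphere $\mathbb S^{n-1}$. The ninth has the type of the Stiefel manifold of orthonormal pairs in $\mathbb R^n$, and so does the set of problems with a finite positive duality gap. Thus an explicit pair of vectors classifies compact families of such problems up to deformation. We also treat the bounded unsolvable problems, and show that the same pair of vectors classifies families of semi-definite programs with a finite positive gap, once their matrices are bordered with three null rows and columns.

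## 1 Introduction

Fix an integer $n\ge2$ and an infinite compact Hausdorff space $T$, and give $\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ the supremum norm. A parameter $\pi=(a,b,c)\in\Pi$ defines the linear semi-infinite programming (LSIP) problem

$$P:\quad \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

and the Haar dual problem

$$D:\quad \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\ge0,$$

where $\lambda$ has finite support. Their optimal values satisfy $v^D(\pi)\le v^P(\pi)$, with $v^P=+\infty$ if $P$ is inconsistent and $v^D=-\infty$ if $D$ is. A problem is *bounded* if its value is finite.

Following [6], each of the two problems is labelled as inconsistent (IC), solvable with a bounded optimal set (S), bounded but not of type S (N), or unbounded (UB). The labels of $P$ give the *refined primal partition* of $\Pi$, and those of $D$ the *refined dual partition*. The nine non-empty intersections, named in Table 1, form the *refined primal-dual partition*.

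| | $\Pi^P_{IC}$ | $\Pi^P_S$ | $\Pi^P_N$ | $\Pi^P_{UB}$ |
|---|---|---|---|---|
| $\Pi^D_{IC}$ | $\Pi_4$ | | $\Pi_5$ | $\Pi_2$ |
| $\Pi^D_S$ | | $\Pi_1^1$ | $\Pi_1^3$ | |
| $\Pi^D_N$ | $\Pi_6$ | $\Pi_1^2$ | $\Pi_1^4$ | |
| $\Pi^D_{UB}$ | $\Pi_3$ | | | |

Table 1

The interiors of these classes were computed in [7] and [6], and related partitions were studied in [12] and [1]. Table 1 is symmetric, and so are the conclusions of [6]: opposite classes agree as to being open, being closed and having interior points. However, $D$ is not a problem of the same form as $P$. One may therefore ask whether some homeomorphism of $\Pi$ transposes the table and, more generally, what shape the classes have. For instance, can any two problems with a duality gap be deformed into each other without closing the gap on the way?

As far as we know, these questions have not been considered. The closest results concern semi-definite programming (SDP). Normal forms are given in [13] for the systems that behave badly for some objective, and in [14] for the programs in two variables with a positive gap. The Zariski closure of the set of linear maps that send the semi-definite cone to a non-closed set is described in [10]. Homotopy questions have recently been studied for two other sets arising in convexity, namely the entangled states [9] and the non-negative forms that are not sums of squares [8].

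We answer these questions by means of one invariant. Let $q(\pi)$ be the Steiner point of $\operatorname{conv}\{a_t,\ t\in T\}$ minus $c$. If $-\infty<v^D<v^P<+\infty$, then $c$ and $q(\pi)$ are linearly independent, and we prove that this pair is the only obstruction to deforming one compact family of such problems into another. In particular, the problems with a finite positive gap form two path components if $n=2$, and one if $n\ge3$. The difficulty is that the optimal values are discontinuous on this set and that the constraints responsible for the gap may jump around $T$. Instead of following these constraints, we insert a model system near a fixed index and at the same time make all the original constraints irrelevant.

Section 2 collects the tools. Section 3 gives the homotopy type (the weak homotopy type if $T$ is not metrizable) of every set defined by prescribing unequal optimal values, and of the nine classes. It follows that no homeomorphism transposes Table 1. Section 4 deals with the refined primal and dual partitions and with unsolvable problems. Section 5 draws consequences for families of problems, including SDP.

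## 2 Preliminaries

We write conv, cone, int and ri for convex hull, convex conical hull (origin included), interior and relative interior, and $\xi_+:=\max\{\xi,0\}$. We put $f:=(a,b):T\to\mathbb R^{n+1}$ and also write $\pi=(f,c)$. The function $t\mapsto a_t'y$ is denoted by $a'y$. The moment cones of $\pi$ are $M:=\operatorname{cone}a(T)$ and $N:=\operatorname{cone}f(T)$. The optimal values and the solvability of $P$ and $D$ depend only on $N$ and $c$. The *Slater condition* means that $a'x>b$ on $T$ for some $x$.

Let $W$ be the space of linearly independent pairs of vectors in $\mathbb R^n$. The Gram-Schmidt process deforms it onto the Stiefel manifold $V_2(\mathbb R^n)$ of orthonormal pairs. For $n=2$ this manifold consists of two circles. For $n\ge3$ it is $(n-3)$-connected, and its homotopy group in dimension $n-2$ is $\mathbb Z$ for even $n$ and $\mathbb Z/2$ for odd $n$ [17, §25].

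The first lemma frees one index without changing the moment cones. Operators on $\mathcal C(T)$ act on vector functions coordinatewise.

**LEMMA 2.1** *Let $T$ be metrizable. There exist a non-isolated point $\bar t\in T$ and linear operators $E_r$ on $\mathcal C(T)$, $r\in[0,1]$, such that $E_0$ is the identity, $(f,r)\mapsto E_rf$ is continuous and, for all $p\in\mathbb N$ and $f\in\mathcal C(T)^p$,*

$$\operatorname{conv}(E_rf)(T)=\operatorname{conv}f(T)\quad(0\le r\le1),\qquad (E_1f)(T\setminus\{\bar t\})\supset f(T).$$

*Proof* Let $\rho$ be a metric on $T$. We first construct $\bar t$, closed sets $A_k\subset T$ and continuous surjections $h_k:A_k\to T$, $k\ge1$, such that

(a) $h_k=h_{k+1}$ on $A_k\cap A_{k+1}$;

(b) $\sup_{t\in A_k}\rho(h_k(t),t)\to0$;

(c) $h_1(A_1\setminus\{\bar t\})=T$.

Suppose that $T$ has infinitely many isolated points. Take distinct isolated points $t_2,t_3,\dots$ converging to some $\bar t$. For $k\ge2$ let $A_k:=T\setminus\{t_k\}$, and let $h_k$ send $t_j$ to $t_{j-1}$ for $j>k$ and fix all other points. Let $A_1:=T$, and let $h_1$ extend $h_2$ by $h_1(t_2):=\bar t$. Then (a)-(c) hold.

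Suppose now that the set $I$ of isolated points is finite. Then $Z:=T\setminus I$ is non-empty, open and closed, and has no isolated points. Fix $\bar t\in Z$. Every non-empty open subset of $Z$ contains a Cantor set [11, Theorem 6.2], hence also a nowhere dense one. For each $k$, cover $Z$ by finitely many non-empty open sets $U_{k,i}\subset Z$ of diameter at most $1/k$. Choose successively nowhere dense Cantor sets $C_{k,i}\subset U_{k,i}\setminus\{\bar t\}$, each disjoint from the finitely many chosen before. Every non-empty compact metric space is a continuous image of the Cantor set [11, Theorem 4.18]. So we can put $A_k:=I\cup\bigcup_iC_{k,i}$, and let $h_k$ fix the points of $I$ and map $C_{k,i}$ onto the closure of $U_{k,i}$. Again (a)-(c) hold.

In both cases the set

$$A:=(T\times\{0\})\cup\bigcup_{k\ge1}A_k\times\left[\tfrac1{k+1},\tfrac1k\right]$$

is closed in $T\times[0,1]$. Define $h:A\to T$ by $h(t,0):=t$, and by $h(t,r):=h_k(t)$ on the $k$th piece. It is well defined and continuous by (a) and (b). Dugundji's theorem [4] provides a linear operator $E:\mathcal C(A)\to\mathcal C(T\times[0,1])$ such that $Eg$ extends $g$ and takes its values in $\operatorname{conv}g(A)$. By linearity, the same holds for vector functions.

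Set $(E_rf)(t):=E(f\circ h)(t,r)$. Then $f(T)\subset(E_rf)(T)\subset\operatorname{conv}f(T)$, because each $h_k$ is onto, and (c) gives the assertion on $E_1$. Joint continuity follows from $\|E_r\|\le1$ and the uniform continuity of $E(f\circ h)$. □

For metrizable $T$ we fix $\bar t$ and $E_r$ as above, take a metric $\rho\le\frac12$, and put

$$\varphi:=\rho(\cdot,\bar t),\qquad T_r:=\{t\in T\mid\varphi(t)<r\}\quad(0<r\le1).$$

The range of $\varphi$ contains a strictly decreasing null sequence. Composing $\varphi$ with piecewise affine functions that have their nodes on this sequence, we obtain two bounded functions on $T$, continuous except at $\bar t$:

- $\psi:T\to[0,1]$, which takes the values $0$ and $1$ on every $T_r\setminus\{\bar t\}$;
- $u:T\to\mathbb R^n$, which takes the values $\pm e_1,\dots,\pm e_n$ on every $T_r\setminus\{\bar t\}$, where $e_1,\dots,e_n$ is the canonical basis.

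Their products with continuous functions vanishing at $\bar t$ are continuous.

The Steiner point $s(C)$ of a non-empty compact convex set $C\subset\mathbb R^n$ lies in $\operatorname{ri}C$ and is continuous in $C$ for the Hausdorff metric [16, Section 1.7]. Hence the maps

$$q(\pi):=s(\operatorname{conv}a(T))-c,\qquad\kappa(\pi):=(c,q(\pi))$$

are continuous on $\Pi$. We call $y\in\mathbb R^n$ a *witness* of $\pi$ if

$$a'y\ge0,\qquad c'y\le0,\qquad q(\pi)'y>0.\tag{1}$$

Since the Steiner point is relatively interior, the last inequality follows from the first two unless $a'y\equiv0$ and $c'y=0$. Witnesses are thus the certificates used in facial reduction [2]. The next lemma is a form of the classical duality theorem (see [5, Chapter 8]).

**LEMMA 2.2** *(i) If $c\in\operatorname{ri}M$, then $v^D=v^P$, and $P$ is solvable if it is consistent.*

*(ii) If $c\notin\operatorname{ri}M$, then $\pi$ has a witness. If, in addition, $P$ or $D$ is bounded, every witness satisfies $c'y=0$.*

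*Proof* (i) Let $g(z):=v^D(a,b,z)$. This function is concave and positively homogeneous, and $g>-\infty$ exactly on $M$. If $g(c)=+\infty$, then $v^P=+\infty$. Otherwise $g$ is proper and has a supergradient $x$ at $c$ [15, Theorems 7.2 and 23.4]. By homogeneity, $g(z)\le z'x$ for all $z$, with equality at $c$. As $b_t\le g(a_t)$, the point $x$ is feasible, and $c'x=v^D$.

(ii) A hyperplane through the origin separates $c$ and $M$ properly [15, Theorems 11.3 and 11.7], which gives (1). If $c'y<0$, then $D$ is inconsistent and $P$ is inconsistent or unbounded. □

We also need the following characterizations [6, Lemma 2.2].

**LEMMA 2.3** *(i) $\Pi_S^P$ consists of the parameters with $P$ consistent and $c\in\operatorname{int}M$.*

*(ii) $\Pi^D_S$ consists of the parameters that satisfy the Slater condition and $c\in M$.*

Hence membership of all the classes considered here depends only on the pair $(f(T),c)$. This allows us to remove metrizability.

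**LEMMA 2.4** *Let a set $\Delta(T)\subset\Pi$, and a continuous map from $\Delta(T)$ to a fixed space $Y$, be defined for all $T$ by rules involving only $(f(T),c)$. Suppose that the map is a homotopy equivalence whenever $T$ is metrizable. Then, for every $T$, it is a weak homotopy equivalence, and it induces a bijection of homotopy classes $[X,\Delta(T)]\to[X,Y]$ for every compact space $X$.*

*Proof* The space $T$ contains a sequence of disjoint non-empty open sets. A series of Urysohn functions supported in them, with weights $2^{-k}$, gives $g\in\mathcal C(T)$ with infinite range.

Let $C\subset\Delta(T)$ be compact, with a dense sequence $(f^k,c^k)$. The image $S$ of $j:=(g,f^1,f^2,\dots):T\to\mathbb R^{\mathbb N}$ is infinite, compact and metrizable. Composition with $j$ embeds the parameter space of $S$ isometrically onto a closed subspace of $\Pi$. This subspace contains every $(f^k,c^k)$, and therefore $C$. The embedding preserves the ranges of the coefficient functions, so it identifies $\Delta(S)$ with a subset of $\Delta(T)$ containing $C$, compatibly with the maps to $Y$.

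Thus every compact subset of $\Delta(T)$ lies in a subspace that is mapped to $Y$ by a homotopy equivalence. Injectivity and surjectivity on homotopy classes, free or based, follow. □

From now on, *equivalence* and $\simeq$ refer to homotopy equivalence if $T$ is metrizable, and to weak homotopy equivalence otherwise. By Lemma 2.4, we may assume that $T$ is metrizable when proving equivalences.

## 3 The refined primal-dual partition

The following lemma exchanges the constraints of a problem for a prescribed system $m$. Its formula does not involve the witness, which therefore need not be chosen continuously.

**LEMMA 3.1** *Let $T$ be metrizable, let $y$ be a witness of $\pi=(f,c)$, and let $m=(a^m,b^m)\in\mathcal C(T)^{n+1}$ satisfy $(a^m)'y\ge0$. Put*

$$f^r:=(\varphi-r)_+\bigl(E_1f+r\,(q(\pi),0)\bigr)+(r-\varphi)_+\,m,\qquad r\in[0,1].\tag{2}$$

*Then $\operatorname{cone}f^0(T)=N$ and $f^1=(1-\varphi)m$. For $r>0$, the parameter $(f^r,c)$ has the same primal and dual values as the problem with objective $c$ and constraints $m_t$, $t\in T_r$. Moreover, one of these two primal problems is solvable if and only if the other is.*

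*Proof* The assertions on $f^0=\varphi E_1f$ and $f^1$ follow from Lemma 2.1 and $\varphi\le\frac12$. Let $r>0$, and write $E_1f=(\hat a,\hat b)$ and $q=q(\pi)$. Up to positive factors and null rows, $f^r$ consists of the new rows $m_t$, $t\in T_r$, and the old rows $(\hat a_t+rq,\hat b_t)$, $\varphi(t)>r$. Since $\hat a_t\in\operatorname{conv}a(T)$, the old rows satisfy

$$(\hat a_t+rq)'y\ge r\,q'y>0 .$$

Multiplying the dual equation by $y$, and using $c'y\le0$ and $(a^m)'y\ge0$, we see that every dual feasible solution vanishes on the old rows. So the dual values agree.

If $x$ satisfies the new constraints, then $x+\theta y$ satisfies all the constraints for large $\theta$, because the old rows are bounded. Also $c'(x+\theta y)\le c'x$. This proves the primal assertions. □

We use the lemma through the following three-part deformation, in which $c$ is fixed:

$$f\ \leadsto\ E_1f\ \leadsto\ \varphi E_1f=f^0\ \leadsto\ f^1=(1-\varphi)m .\tag{3}$$

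The first part is $r\mapsto E_rf$, the second is linear and the third is (2). The cone $N$ does not change during the first two parts.

Given a set $R$ of pairs $(\alpha,\beta)$ with $-\infty\le\alpha<\beta\le+\infty$, let

$$\Pi(R):=\{\pi\in\Pi\mid(v^D(\pi),v^P(\pi))\in R\}.$$

**THEOREM 3.2** *Let $R\ne\emptyset$.*

*(i) If $R$ contains neither of the pairs $(0,+\infty)$ and $(-\infty,+\infty)$, then $\kappa:\Pi(R)\to W$ is an equivalence. Hence $\Pi(R)\simeq V_2(\mathbb R^n)$.*

*(ii) Otherwise, $\Pi(R)\simeq\mathbb S^{n-1}$.*

*Proof* *The target space.* Let $W_R$ be the set of pairs $(c,q)$ for which some $y$ satisfies $c'y\le0<q'y$, with two further requirements: $c'y=0$ if $(-\infty,+\infty)\notin R$, and $c\neq0$ if $(0,+\infty)\notin R$. We call such a $y$ *admissible* for $(c,q)$.

In case (i), $W_R=W$. If $(0,+\infty)\in R$, the homotopy $((1-r)c,q)$ deforms $W_R$ onto $\{0\}\times(\mathbb R^n\setminus\{0\})$. In the remaining case, $(c,(1-r)q-rc)$ deforms $W_R$ onto $\{(c,-c)\mid c\ne0\}$: an admissible vector remains admissible for $r<1$, and $-c$ is admissible for $r=1$. It therefore suffices to show that $\kappa:\Pi(R)\to W_R$ is a homotopy equivalence.

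This map is well defined. Indeed, each $\pi\in\Pi(R)$ has a witness $y$ by Lemma 2.2. If $(-\infty,+\infty)\notin R$, one of the two values is finite, so $c'y=0$. If $c=0$, both values lie in $\{0,+\infty\}$, so $(0,+\infty)\in R$. Thus $y$ is admissible for $\kappa(\pi)$.

*The models.* Choose $(\alpha,\beta)\in R$ as follows: take $(-\infty,+\infty)$ if possible, otherwise $(0,+\infty)$ if possible, and otherwise any pair. For $(c,q)\in W_R$ define $m=m(c,q)\in\mathcal C(T)^{n+1}$ by

$$m:=\begin{cases}
(\varphi^2q,\ \varphi),&\alpha=-\infty,\ \beta=+\infty,\\
(\varphi c+\varphi^2\psi q,\ \alpha\varphi+\psi\sqrt\varphi\,),&\alpha\in\mathbb R,\ \beta=+\infty,\\
(\varphi c+\varphi^2q,\ \beta\varphi),&\alpha=-\infty,\ \beta\in\mathbb R,\\
(\varphi c+\varphi^2\psi q,\ \alpha\varphi+(\beta-\alpha)\varphi\psi),&\alpha,\beta\in\mathbb R .
\end{cases}$$

These are variants of the classical examples of a gap (see [3], [5]). They depend continuously on $(c,q)$. For every admissible $y$, the function $(a^m)'y$ is non-negative and not identically zero. We claim that, for each $r\in(0,1]$, the problem with objective $c$ and constraints $m_t$, $t\in T_r$, has its pair of values in $R$.

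For the primal value, divide the constraints with $t\ne\bar t$ by $\varphi(t)$, and let $t\to\bar t$ through points where $\psi=1$. In the first two cases no $x$ is feasible. In the last two we get $c'x\ge\beta$. Here $c$ and $q$ are independent, and any $x$ with $c'x=\beta$ and $q'x=0$ is feasible. So the primal value is always $\beta$.

For the dual value, multiply the dual equation by an admissible $y$. In the first and third cases a feasible $\lambda$ must vanish outside $\bar t$. Hence the value is $-\infty$ if $c\neq0$. If $c=0$, we are in the first case, the value is $0$, and $(0,+\infty)\in R$ by the definition of $W_R$.

In the second and fourth cases the feasible $\lambda\ge0$ are those that vanish where $\varphi\psi>0$ and satisfy $\bigl(\sum\lambda_t\varphi(t)\bigr)c=c$. They exist, and their objective value is $\alpha\sum\lambda_t\varphi(t)$. This equals $\alpha$ if $c\neq0$. It also equals $\alpha$ if $c=0$, since then $\alpha=0$ by our choice. The claim is proved.

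*The homotopy inverse.* As $T_1=T$, the formula

$$\sigma(c,q):=\bigl((1-\varphi)\,m(c,q),\ c\bigr)$$

defines a continuous map $\sigma:W_R\to\Pi(R)$. Apply (3) to $\pi\in\Pi(R)$ with $m=m(\kappa(\pi))$. This deformation is jointly continuous in $\pi$ and time. It stays in $\Pi(R)$ by Lemma 3.1 and the claim, and it ends at $\sigma(\kappa(\pi))$. So $\sigma\circ\kappa$ is homotopic to the identity.

Finally, write $\kappa(\sigma(c,q))=(c,\tilde q)$. A vector $y$ admissible for $(c,q)$ is a witness of $\sigma(c,q)$, by the remark following (1). Thus $\tilde q'y>0$, and the segment from $(c,q)$ to $(c,\tilde q)$ lies in $W_R$. So $\kappa\circ\sigma$ is homotopic to the identity too. □

Part (i) covers the set of all problems with a finite positive gap, and also the set with two prescribed finite values $\alpha<\beta$. Part (ii) covers the whole set $\{v^D<v^P\}$.

*Example 3.3* Let $n=2$ and $T=[0,1]$, and consider the two problems

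$$\operatorname{Min}\ x_1\quad\text{s.t.}\quad tx_1\pm t^2x_2\ge0,\ \ t\in T.$$

Both have value $0$ and an inconsistent dual, so they belong to $\Pi_5$. The determinant of $\kappa$ has opposite signs at the two problems. By Theorem 3.2(i), every element of $\Pi_5$ can be joined within $\Pi_5$ to exactly one of them.

**THEOREM 3.4** *Each class in Table 1 is equivalent to the space in the corresponding position of Table 2.*

| | $\Pi^P_{IC}$ | $\Pi^P_S$ | $\Pi^P_N$ | $\Pi^P_{UB}$ |
|---|---|---|---|---|
| $\Pi^D_{IC}$ | $\mathbb S^{n-1}$ | | $V_2(\mathbb R^n)$ | $\mathbb S^{n-1}$ |
| $\Pi^D_S$ | | point | point | |
| $\Pi^D_N$ | $\mathbb S^{n-1}$ | point | point | |
| $\Pi^D_{UB}$ | point | | | |

Table 2

*Proof* Data are moved linearly unless a formula is given. The classes $\Pi^j_1$ are recognized by Lemma 2.3.

$\underline{\Pi_4,\Pi_5,\Pi_6}$: Apply Theorem 3.2 with $R=\{(-\infty,+\infty)\}$, $R=\{-\infty\}\times\mathbb R$ and $R=\mathbb R\times\{+\infty\}$, respectively.

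$\underline{\Pi_2}$: Move $b$ to $\min\{b,-1\}$, which enlarges the feasible set. Then move $a$ to $0$, which dilates this set and finally turns it into $\mathbb R^n$. Then move $b$ to $-1$. This deforms $\Pi_2$ onto $\{(0,-1,c)\mid c\neq0\}$.

$\underline{\Pi_3}$: Move $(a,c)$ to $(0,0)$. No dual feasible solution is lost, so $D$ remains unbounded. A triple $(0,b,0)$ lies in $\Pi_3$ exactly when $\max b>0$. So we may move $b$ to $\max\{b,1\}$ and then to $1$.

$\underline{\Pi_1^4}$: This class is a cone containing the null triple.

$\underline{\Pi_1^3}$: Move $b$ to $\min\{b,-1\}$ and then to $-1$, which preserves the Slater condition. Then move $(a,c)$ to $(0,0)$. The condition $c\in M\setminus\operatorname{int}M$ holds throughout.

$\underline{\Pi_1^1,\Pi^2_1}$: In $\Pi_1^1$, bring $b$ to $-1$ as in the previous case. In $\Pi_1^2$, move $b$ to $0$. This preserves consistency and the failure of the Slater condition, also at the end point: if $a'x>0$ on $T$, a large multiple of $x$ satisfies the original constraints strictly.

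In both classes keep $b$ fixed from now on. Deform $a$ to $\varphi E_1a$ as in the first two parts of (3), and continue with

$$a^r:=(\varphi-r)_+E_1a+(r-\varphi)_+\varphi u,\qquad r\in[0,1].$$

The first moment cone is $M$ up to and including $a^0$, and it is $\mathbb R^n$ for $r>0$. So $c$ remains in its interior. For $b=-1$ the Slater condition always holds. For $b=0$ it fails exactly when $0\in\operatorname{conv}a(T)$. This property is preserved by $E_r$ and by multiplication by a positive function, and it holds for $a^r$ because $a^r_{\bar t}=0$. Since $a^1=(1-\varphi)\varphi u$ does not depend on $\pi$, moving $c$ to $0$ completes the contraction. □

**COROLLARY 3.5** *The class $\Pi_2$ is not homeomorphic to $\Pi_3$, nor $\Pi_5$ to $\Pi_6$. In particular, no homeomorphism of $\Pi$ transposes Table 1.*

*Proof* The sphere $\mathbb S^{n-1}$ is not weakly contractible. It is $(n-2)$-connected, whereas $V_2(\mathbb R^n)$ is not. □

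## 4 The refined primal and dual partitions

**COROLLARY 4.1** *We have $\Pi^P_{UB}\simeq\mathbb S^{n-1}$ and $\Pi^D_{IC}\simeq\mathbb S^{n-1}$. The other six elements of the refined primal and dual partitions are equivalent to a point.*

*Proof* Note that $\Pi^P_{UB}=\Pi_2$ and $\Pi^D_{UB}=\Pi_3$. Moving $(a,b)$ to $(0,0)$ deforms $\Pi^D_{IC}$ onto $\{(0,0,c)\mid c\ne0\}$. The sets $\Pi^P_N$ and $\Pi^D_N$ are cones containing the null triple. The formulas that contract $\Pi_3$, $\Pi_1^2$ and $\Pi_1^3$ also contract $\Pi^P_{IC}$, $\Pi^P_S$ and $\Pi^D_S$, respectively, within themselves. □

The classes $\Pi_N^P$ and $\Pi_N^D$ mix unsolvable problems with problems whose optimal set is unbounded. Let $U^P$ (respectively, $U^D$) be the set of parameters for which $P$ (respectively, $D$) is bounded and has no optimal solution. These two sets also have different types.

**THEOREM 4.2** *(i) $\kappa:U^P\to W$ is an equivalence, so that $U^P\simeq V_2(\mathbb R^n)$.*

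*(ii) The map $\pi\mapsto c$ is an equivalence from $U^D$ to $\mathbb R^n\setminus\{0\}$, so that $U^D\simeq\mathbb S^{n-1}$.*

*Proof* A bounded primal or dual problem with $c=0$ is solvable, so $c\ne0$ on both sets.

(i) By Lemma 2.2, each $\pi\in U^P$ has a witness with $c'y=0$. Hence $\kappa(\pi)\in W$. For $(c,q)\in W$ take $m(c,q):=(c+\varphi^2q,\ \varphi)$. On any $T_r$, the constraints $c'x+\varphi^2q'x\ge\varphi$ force $c'x>0$. They hold when $c'x=\xi$ and $q'x=1/(4\xi)$, for any $\xi>0$. So the primal value is $0$ and is not attained. The last step of the proof of Theorem 3.2 now applies with this model, using the assertion on solvability in Lemma 3.1.

(ii) Let $\pi\in U^D$ and $r\in(0,1]$. As $D$ is bounded, $(0,1)\notin N$. Hence the compact convex set $\operatorname{conv}f(T)-(0,r)$ misses the ray $\{0\}\times\mathbb R_+$. Strong separation gives $z\in\mathbb R^n$ and $\tau\ge0$ with $a'z>\tau(b-r)$ on $T$. By compactness we may take $\tau>0$. So there is an $x$ with

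$$a'x>b-r\quad\text{on }T.\tag{4}$$

Condition (4) is convex in $x$ and open in $(\pi,r)$. A partition of unity on the metric space $U^D\times(0,1]$ therefore gives a continuous solution $x(\pi,r)$. Put $\gamma(\pi,r):=c'x(\pi,r)$ and

$$m(c,\gamma):=\frac{\varphi}{1+|\gamma|}\,(c,\ \gamma-\varphi).$$

Replace the last part of (3) by $f^0:=\varphi E_1f$ and

$$f^r:=(\varphi-r)_+\bigl(E_1f-(0,r)\bigr)+(r-\varphi)_+\,m\bigl(c,\gamma(\pi,r)\bigr),\qquad 0<r\le1 .$$

The second term has norm at most $r\max\{\|c\|,1\}$, so $f^r$ is continuous in $(\pi,r)$ also at $r=0$.

Fix $r>0$, and write $x=x(\pi,r)$ and $\gamma=c'x$. By (4) and Lemma 2.1, $x$ satisfies strictly every non-null constraint of $f^r$. A dual feasible solution must use a non-null row, as $c\neq0$, so its objective value is less than $\gamma$. On the other hand, each $t\in T_r\setminus\{\bar t\}$ supports a feasible solution of value $\gamma-\varphi(t)$. So the dual value is $\gamma$ and is not attained.

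The same argument shows that $((1-\varphi)m(c,\gamma),c)\in U^D$ for all $c\ne0$ and $\gamma\in\mathbb R$. We may thus finish by moving $\gamma(\pi,1)$ to $0$. Since $c$ never moves, $c\mapsto((1-\varphi)m(c,0),c)$ is a homotopy inverse. □

Theorem 3.2 also holds, with homotopy equivalences, in the space of all bounded data on an arbitrary infinite set $T$. There no index has to be freed. Take the identity for every $E_r$, any $\varphi:T\to(0,\frac12]$ with infimum $0$, and any $\psi:T\to\{0,1\}$ that is onto on each $T_r$. If $q$ is defined through the closure of $\operatorname{conv}a(T)$, the proof goes through with $\bar t$ omitted and $\varphi(t)\to0$ in place of $t\to\bar t$.

## 5 The families of problems with a duality gap

A *family* is a continuous map from a compact space $X$ to a set of parameters.

**COROLLARY 5.1** *Let $R$ be as in Theorem 3.2(i).*

*(i) Two families $X\to\Pi(R)$ are homotopic in $\Pi(R)$ if and only if their compositions with $\kappa$ are homotopic in $W$.*

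*(ii) A continuous map $c:X\to\mathbb R^n$ is the objective of a family in $\Pi(R)$ if and only if there is a continuous $q:X\to\mathbb R^n$ such that $c$ and $q$ are linearly independent at every point.*

*Proof* Part (i) follows from Theorem 3.2 and Lemma 2.4. In (ii), $\kappa$ gives necessity. For sufficiency use $\sigma(c,q)$, formed on an infinite metrizable quotient of $T$ as in the proof of Lemma 2.4. □

For a family that runs through all unit objectives, the outcome depends on the parity of $n$.

**COROLLARY 5.2** *Let $z\mapsto(a^z,b^z,z)$, $z\in\mathbb S^{n-1}$, be a family in which every member has a bounded primal or dual problem. If $n$ is odd, some member has no duality gap and a solvable primal problem. If $n$ is even, then for all real $\alpha<\beta$ there is such a family with $v^D\equiv\alpha$ and $v^P\equiv\beta$.*

*Proof* Suppose that no member has the stated properties. By Lemma 2.2, the component of $q(a^z,b^z,z)$ orthogonal to $z$ is a nowhere vanishing continuous tangent field on $\mathbb S^{n-1}$. The hairy ball theorem excludes this for odd $n$. For even $n$, apply Corollary 5.1(ii) with $q(z):=(-z_2,z_1,\dots,-z_n,z_{n-1})$. □

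The classification has a counterpart in SDP. Given symmetric $p\times p$ matrices $A_1,\dots,A_n,B$, not necessarily independent, put $A(x):=\sum x_iA_i$ and $L(x):=A(x)-B$. Consider the pair

$$\operatorname{Min}\{c'x\mid L(x)\succeq0\},\qquad\operatorname{Max}\{\operatorname{tr}BY\mid\operatorname{tr}A_iY=c_i\ (1\le i\le n),\ Y\succeq0\}.$$

It corresponds to the pair $P$, $D$ with $T=\mathbb S^{p-1}$, $a_t=(t'A_it)_{i=1}^n$ and $b_t=t'Bt$, so $\kappa$ is defined for it. Let $G_p$ be the set of such data with $-\infty<v^D<v^P<+\infty$. Bordering the matrices with three null rows and columns embeds $G_p$ in $G_{p+3}$.

**THEOREM 5.3** *Two families $X\to G_p$ are homotopic in $G_{p+3}$ if and only if their compositions with $\kappa$ are homotopic in $W$. In particular, if $n\ge3$, any two elements of $G_p$ are joined by a path in $G_{p+3}$.*

*Proof* A witness, which here satisfies $c'y=0$, remains a witness after bordering. So the values of $\kappa$ before and after bordering are joined by a segment in $W$. This gives necessity.

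For sufficiency, we write the example of [18] in terms of a pair $(c,q)\in W$:

$$Q_{c,q}(x):=\begin{pmatrix}0&c'x&0\\c'x&q'x&0\\0&0&c'x+1\end{pmatrix}.$$

The constraint $Q_{c,q}(x)\succeq0$ means that $c'x=0$ and $q'x\ge0$. The dual problem maximizes $-Y_{33}$ subject to $(2Y_{12}+Y_{33})c+Y_{22}q=c$ and $Y\succeq0$. This forces $Y_{22}=Y_{12}=0$ and $Y_{33}=1$. So $(v^D,v^P)=(-1,0)$.

Given $\pi\in G_p$, with a witness $y$ and $q=q(\pi)$, keep $c$ fixed and consider the block diagonal constraint

$$(1-r)\bigl(L(x)+r\,(q'x)I\bigr)\oplus r\,Q_{c,q}(x)\succeq0,\qquad r\in[0,1].$$

At $r=0$ it is the bordered constraint of $\pi$. For $0<r<1$, the linear part of the first block is positive definite at $y$, and that of the second is positive semi-definite. Hence large multiples of $y$ are feasible, and the first diagonal block of every dual feasible matrix vanishes. So the values are $(-1,0)$, as they are at $r=1$. This homotopy stays in $G_{p+3}$, and its end point is a continuous function of $\kappa(\pi)$ alone. Sufficiency follows. Finally, $W$ is path connected for $n\ge3$. □

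The last example shows that the first assertion of Theorem 5.3 can fail without bordering.

*Example 5.4* Let $n=2$ and $p=3$. For $\pi\in G_3$, the equations $c'y=0$ and $q(\pi)'y=1$ determine a witness $y$ that is continuous in $\pi$, and $0\ne A(y)\succeq0$.

We show that $A(y)$ has rank one. A dual feasible $Y$ is non-zero and satisfies $\operatorname{tr}A(y)Y=0$. If the rank were larger, we would have $Y=vv'$, with $v$ spanning the kernel of $A(y)$, and so $v'L(x)v=c'x-v'Bv$. Whenever this number is positive, $L(x+\theta y)$ is positive definite for large $\theta$. This would give $v^P\le v'Bv\le v^D$, a contradiction.

Thus the range of $A(y)$ defines a continuous map from $G_3$ to the real projective plane. Conjugate $Q_{e_1,e_2}$ by the rotations of the first two coordinates, from the identity to a half-turn. The half-turn fixes $Q_{e_1,e_2}$, so we obtain a loop in $G_3$. Along it $a(T)$, and hence $\kappa$, is constant. However, the range of $A(y)$ runs once through a projective line. So the loop is not contractible in $G_3$, although it is contractible in $G_6$.

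The homotopy type of $G_p$ for a fixed order $p$ is left open.
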